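\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\Co}{\operatorname{Co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\num}{\operatorname{num}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp decentralized spectral covering for networks of one-port
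  elements via graph lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Networks of $n$-dimensional one-ports are considered, with
  heterogeneous elements at both nodes and edges. The spectrum of the
  return ratio is covered by a set defined through one linear matrix
  inequality per node and one multiplier per edge. Every boundary
  point of this set is shown to be a limit of eigenvalues of finite
  lifts of the network. Consequently, the set lies inside every closed
  cover without holes that can be obtained by testing unfolded
  neighbourhoods of the nodes, of any radius. This includes a recent
  convex cover for two-dimensional one-ports. For stable coupling
  elements and possibly unstable star impedances, with proper
  products, feasibility over the closed right half-plane ensures
  stability. Given feasibility at infinite frequency, it is also
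  necessary for the lifts to share a decay rate. For bounded degree
  and fixed relative margin, the multipliers can be found in
  logarithmically many rounds of exchange between neighbours. This
  order cannot be reduced when nodes see only unfolded neighbourhoods.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns how well the spectrum of a network, and hence its
stability, can be determined by tests carried out at the nodes. The
setting is that of An, Cantoni and Farokhi~\cite{ACF26}. A star
network of one-port impedances $Z_k$ is connected to a coupling
network, whose one-port admittances $Y_\ell$ sit on the edges of a
graph. Inverters joined by the lines of a balanced AC grid are a
typical instance.

In~\cite{ACF26}, the elements are two-dimensional (2D), the return
ratio $L$ is stable, and all $Y_\ell$ are positive multiples of one
transfer matrix. The spectrum of $L$ is covered by the convex hull of
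the origin and four points per node. These points are scaled
coefficients of a positive operator-valued measure (POVM)
representation. Stability follows if a line separates them from $-1$
at each frequency. Heterogeneous coupling, scaling of the numerical
range, and unstable star impedances are left open. So is the question
of how small a decentralized cover can be.

That question is addressed here for elements of any dimension, with no
common factor. The basic obstruction comes from the finite lifts
(covering graphs) of the network. A node that examines its unfolded
neighbourhood cannot tell the network from a lift. So every closed
decentralized cover contains the closure $\Sigma$ of the set of
eigenvalues of all lifts. The main contribution,
Theorem~\ref{thm:cover}, is that a set $\Omega$ defined by one linear
matrix inequality (LMI) per node satisfies
\[
  \partial\Omega\subset\Sigma\subset\Omega.
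\]
Thus $\Omega$ is the smallest decentralized cover, except that it may
fill holes of $\Sigma$. It lies inside the cover of~\cite{ACF26}, and
it equals the spectrum when the graph is a tree. The corresponding
stability result, Theorem~\ref{thm:stab}, allows unstable star
impedances. Given feasibility at infinite frequency, the LMIs hold
over the closed right half-plane exactly when all lifts share a decay
rate. The price is that the multipliers vary from edge to edge, and
may have to be recomputed when the network changes.

Convex-hull covers for scalar elements go back to~\cite{LV06}. Block
elements and heterogeneous coupling are treated in~\cite{PV12} and
\cite{HL26}. Geometric certificates are reviewed in~\cite{Huang26},
and multipliers are optimized within prescribed families
in~\cite{Gorbunov26}. These works provide sufficient conditions.
In~\cite{PL26}, the best certificate for given information is
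described abstractly, as the worst case over indistinguishable
systems. Here, such a worst case is computed by LMIs. The use of lifts
to limit local computation is due to Angluin~\cite{Angluin80}.

The closest work on the certificate itself is that of Langbort,
Chandra and D'Andrea~\cite{LCD04}. They attach multipliers to edges,
and give a converse in which the links are replaced by arbitrary
unitary operators; see also~\cite{JN20} for acyclic graphs. The LMIs
below are a frequency-wise form of this idea, and their sufficiency is
not claimed as new. Further, unitary representations of a free group
can be approximated by finite ones, by a theorem of Lubotzky and
Shalom~\cite{LS04}. Together, these ideas show that infeasibility
produces lifts with small \emph{singular values}
(Lemma~\ref{lem:lmi}). For non-normal matrices of unbounded size, this
does not locate any \emph{eigenvalue}. The passage to eigenvalues, and
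so to closed-loop poles, is the new step. It is analogous to the
Berger--Wang formula for the joint spectral radius~\cite{BW92}. The
proof applies the polynomial method of Chen, Garza-Vargas, Tropp and
van Handel~\cite{CGTV24} to random lifts in which a given unitary
representation is planted.

Section~\ref{sec:prelim} fixes notation, and
Section~\ref{sec:problem} defines the networks and the tests. The
covering and stability results are in Section~\ref{sec:main}. Local
computation of the multipliers is the subject of
Section~\ref{sec:choose}. Section~\ref{sec:example} gives a family of
2D networks that the LMIs certify at every coupling gain, whereas no
test of fixed radius with only shared parameters does.
Section~\ref{sec:conclusion} records what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Let $[m]:=\{1,\dots,m\}$ and $j:=\sqrt{-1}$. The spectrum, numerical
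range, smallest singular value and entry-wise modulus of a matrix $X$
are written $\spec(X)$, $\num(X)$, $\sigma_{\min}(X)$ and $|X|$. The
spectral, Frobenius and trace norms are $\|X\|$, $\|X\|_F$ and
$\|X\|_1$. For Hermitian $X$, the matrix $\sgn(X)$ is obtained by
replacing each eigenvalue with its sign. The convex hull and boundary
of $\cC\subset\C$ are $\Co(\cC)$ and $\partial\cC$. A \emph{hole} of a
closed set is a bounded component of its complement. Closed convex
sets have none. The closed right half-plane, together with $\infty$,
is $\Cp$. The rational matrices without poles in $\Cp$ form $\RH$,
with supremum norm $\|\cdot\|_\infty$.

\subsection{Graphs and structured matrices}
Graphs are finite, with $p$ nodes, $q$ oriented edges, no loops and no
isolated nodes. The incidence matrix is $B$, and edge $\ell$ has ends
$\ell^\pm$ with $B_{\ell^\pm,\ell}=\pm1$. The set of edges at node $k$
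is $\cE_k$, the other end of $\ell\in\cE_k$ is $k(\ell)$, and
$\Delta:=\max_k|\cE_k|$.

Fix $n\geq1$. A \emph{structured matrix} $T$ is specified by
$n\times n$ blocks $T_{k,0}$ and $T_{k,\ell}$, for $k\in[p]$ and
$\ell\in\cE_k$, through
\[
  T=T_0+\sum_{\ell\in[q]}(T_\ell^++T_\ell^-)\in\C^{np\times np}.
\]
Here $T_0:=\bigoplus_kT_{k,0}$, and $T_\ell^\pm$ has the block
$T_{\ell^\pm,\ell}$ in position $(\ell^\pm,\ell^\mp)$ and zeros
elsewhere.

\subsection{Lifts and twists}
Given permutations $\pi_\ell$ of $[d]$, $\ell\in[q]$, the associated
\emph{lift} has nodes $(k,v)\in[p]\times[d]$. For each $\ell$ and $v$,
it has an edge with ends $(\ell^+,v)$ and $(\ell^-,\pi_\ell(v))$.
Orientations, and all data on nodes and edges, are copied to the lift.
Each component of a lift of a connected graph is again a lift.

A \emph{twist} of dimension $d$ is a tuple $U=(U_\ell)_{\ell\in[q]}$
of unitary $d\times d$ matrices. Define
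\begin{equation}
  T^U:=T_0\otimes I_d+\sum_{\ell\in[q]}
  \big(T_\ell^+\otimes U_\ell+T_\ell^-\otimes U_\ell^*\big),
  \qquad
  \sigma(T):=\inf_U\sigma_{\min}(T^U),
  \label{eq:twist}
\end{equation}
where the infimum is over twists of all dimensions. Since $\|T^U\|$ is
at most the sum of the norms of the blocks, $\sigma(T)$ is a Lipschitz
function of the blocks.

In a \emph{permutation twist} $P$, each $P_\ell$ has ones in the
positions $(v,\pi_\ell(v))$ and zeros elsewhere. Then $T^P$ is the
structured matrix of the corresponding lift, up to ordering of
coordinates. A \emph{monomial twist} has arbitrary numbers of modulus
one in place of these ones.

\section{Problem formulation}
\label{sec:problem}

\subsection{Interconnected network stability}
A \emph{network} is a graph with an $n\times n$ impedance $Z_k$ at
each node and an $n\times n$ admittance $Y_\ell$ on each edge. Its
return ratio is
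\[
  L:=\Big(\bigoplus_{k\in[p]}Z_k\Big)(B\otimes I_n)
  \Big(\bigoplus_{\ell\in[q]}Y_\ell\Big)(B^*\otimes I_n).
\]
This is structured, with $L_{k,0}=Z_k\sum_{\ell\in\cE_k}Y_\ell$ and
$L_{k,\ell}=-Z_kY_\ell$. For spectral covering, the elements are
arbitrary complex matrices, such as responses at one frequency. For
stability, they are transfer matrices subject to the following.

\begin{assumption}
  \label{ass:dyn}
  Each $Y_\ell\in\RH$, each $Z_k$ is rational, and $Z_kY_\ell$ is
  proper for $\ell\in\cE_k$.
\end{assumption}

Let $D_k$ be the denominator in a left coprime factorization over
$\RH$ of the block row $[Z_kY_\ell]_{\ell\in\cE_k}$; see~\cite{ZDG96}.
Take $D_k=I_n$ if this row is in $\RH$. Then
\begin{equation}
  T(s):=\Big(\bigoplus_{k\in[p]}D_k(s)\Big)\big(I+L(s)\big)
  \label{eq:T}
\end{equation}
is structured, with blocks in $\RH$.

\begin{definition}
  The network is \emph{stable} if $T^{-1}\in\RH$. Its
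  \emph{closed-loop poles} are the zeros of $\det T$ at points where
  the blocks are analytic.
\end{definition}

Stability implies $(I+L)^{-1}=T^{-1}\bigoplus_kD_k\in\RH$. In the
setting of~\cite{ACF26}, $Y_\ell=\gamma_\ell F$ with $\gamma_\ell>0$,
and $L\in\RH$. The diagonal blocks of $L$ then show that $Z_kF\in\RH$.
So $T=I+L$, and the two definitions of stability agree.

\subsection{Decentralized tests}
The \emph{view of radius $r$} of a node, or its unfolded
neighbourhood, is the rooted tree of non-backtracking walks of length
at most $r$ from that node. Each walk is marked with the data of its
last node, and the data and orientations of the edges at that node.

\begin{definition}
  \label{def:test}
  A \emph{decentralized test} of radius $r$ is an arbitrary condition
  on a view of radius $r$ and a shared parameter. A network
  \emph{passes} if the parameter, and auxiliary data on nodes and
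  edges, can be chosen so that the condition holds at every node. The
  test is \emph{plain} if it uses no auxiliary data. It is
  \emph{sound} for a property if every network that passes has the
  property. A \emph{decentralized cover} for a given network is a
  closed set $\cC\subset\C$ such that, for each $\lambda\notin\cC$,
  the network passes a decentralized test that is sound for
  $\lambda\notin\spec(L)$.
\end{definition}

The test of~\cite{ACF26} is plain and of radius zero. Its shared
parameter consists of $F$ and the separating line. More generally, the
definition includes conditions on each bus and its incident lines,
with any shared or local scalings, such as the plug-and-play
conditions in~\cite{HL26,Gorbunov26}. It does not include tests that
are given global information, such as the spectrum of the coupling
admittance, or that use node identities to recognize cycles.

\begin{remark}
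  \label{rem:lift}
  Node $(k,v)$ of a lift has the same views as node $k$. So a test
  passed by a network is passed by all of its lifts. Hence, every
  decentralized cover contains
  \[
    \Sigma:=\overline{\textstyle\bigcup_P\spec(L^P)},
  \]
  where $P$ ranges over permutation twists. Likewise, a sound
  decentralized test can certify stability, or a decay rate, only if
  every lift has that property. The problem is to find a finite,
  convex test that reaches this limit.
\end{remark}

\section{Main results}
\label{sec:main}

\subsection{Local inequalities}
The local variable at node $k$ is
$x=(x_0,(x_\ell)_{\ell\in\cE_k})\in\C^{n(1+|\cE_k|)}$. It represents
the effort at $k$ and the efforts at the far ends of its edges. For a
structured matrix $T$, define
\[
  R_kx:=T_{k,0}x_0+\sum_{\ell\in\cE_k}T_{k,\ell}x_\ell,\qquad
  E_{k,0}x:=x_0,\qquad
  E_{k,\ell}x:=\begin{cases}(x_0,x_\ell),&k=\ell^+,\\
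    (x_\ell,x_0),&k=\ell^-.\end{cases}
\]
Given Hermitian multipliers $\Pi_\ell\in\C^{2n\times2n}$, let
\[
  A_k(\Pi):=\sum_{\ell\in\cE_k}B_{k,\ell}\,
  E_{k,\ell}^*\Pi_\ell E_{k,\ell}.
\]
For a level $\mu\in\R$, consider the LMIs
\begin{equation}
  (\forall k\in[p])\quad
  R_k^*R_k+A_k(\Pi)\succ\mu\,E_{k,0}^*E_{k,0}.
  \label{eq:lmi}
\end{equation}
Call $T$ \emph{certified} if~\eqref{eq:lmi} is feasible with $\mu=0$.
This is a decentralized test of radius zero, with the multipliers as
auxiliary data.

\begin{lemma}
  \label{lem:lmi}
  The LMIs~\eqref{eq:lmi} are feasible if and only if
  $\mu<\sigma(T)^2$. The infimum in~\eqref{eq:twist} is attained, and
  it equals the infimum over permutation twists. In particular, $T$ is
  certified if and only if $T^U$ is invertible for every twist $U$.
\end{lemma}

This is proved in Appendix~\ref{app:lmi}. It leaves open whether the
lifts have eigenvalues near an uncertified point. For comparison, the
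resolvents of nilpotent Jordan blocks of growing size are unbounded
throughout the punctured unit disc. The next two lemmas close this
gap.

\subsection{From singular values to eigenvalues}
Let $w$ be a word of length $|w|$ in the letters
$u_\ell,u_\ell^{-1}$, $\ell\in[q]$. For a tuple $K$ of square
matrices of one size, $K_w$ is the product obtained by substituting
$K_\ell$ for $u_\ell$ and $K_\ell^*$ for $u_\ell^{-1}$. The empty word
gives the identity. A \emph{trace polynomial} of degree at most $m$ is
a function $a(U)=\sum_{|w|\leq m}a_w\tr U_w$ on twists, where the
coefficients $a_w\in\C$ do not depend on the dimension.

\begin{lemma}
  \label{lem:trace}
  For every twist $U$ and $\epsilon>0$, there is a constant $C$ with
  the following property. If $a$ is a trace polynomial of degree at
  most $m$, where $m\geq1$, and $|a(P)|\leq\dim P$ for all monomial
  twists $P$, then $|a(U)|\leq C\exp(\epsilon m)$.
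\end{lemma}

\begin{lemma}
  \label{lem:transfer}
  Let $T(z)$ be structured, with blocks analytic on a connected open
  set $\cD\subset\C$. Suppose $T^P(z)$ is invertible for every
  $z\in\cD$ and every permutation twist $P$. If $T(z)$ is certified at
  one point of $\cD$, then it is certified at every point of $\cD$.
\end{lemma}

The proofs are in Appendices~\ref{app:trace} and~\ref{app:transfer}.
Away from the one certified point, Lemma~\ref{lem:transfer} assumes no
bound on the inverses.

\subsection{Decentralized spectral covering}

\begin{theorem}
  \label{thm:cover}
  For any network with $Z_k,Y_\ell\in\C^{n\times n}$, the set
  \[
    \Omega:=\{\lambda\in\C:\lambda I-L\text{ is not certified}\}
  \]
  is a compact decentralized cover, and
  \begin{equation}
    \partial\Omega\subset\Sigma\subset\Omega.
    \label{eq:sandwich}
  \end{equation}
  Every decentralized cover contains $\partial\Omega$, and every
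  decentralized cover without holes contains $\Omega$. If $\Sigma$ has
  no holes, then $\Omega=\Sigma$. If the graph is a tree, then
  $\Omega=\spec(L)$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:lmi},
  $\Omega=\{\lambda:\sigma(\lambda I-L)=0\}=\bigcup_U\spec(L^U)$. The
  first description shows that $\Omega$ is closed. The second shows
  that it is bounded and contains $\Sigma$. Certification of
  $\lambda I-L$ is sound for $\lambda\notin\spec(L)$, so $\Omega$ is a
  decentralized cover.

  Suppose $\lambda_0\in\partial\Omega\setminus\Sigma$, and take an
  open disc $\cD$ about $\lambda_0$ that misses $\Sigma$. This disc
  contains a point outside $\Omega$. Lemma~\ref{lem:transfer}, applied
  to $zI-L$, gives $\cD\cap\Omega=\emptyset$. This contradicts
  $\lambda_0\in\Omega$, and proves~\eqref{eq:sandwich}.

  Let $\cC\supset\Sigma$ be closed and without holes. Each component
  of $\C\setminus\cC$ is unbounded, so it contains a point outside
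  $\Omega$. It is connected and misses $\partial\Omega$, so it misses
  $\Omega$. Hence $\Omega\subset\cC$. The claims about decentralized
  covers follow by Remark~\ref{rem:lift}, and the claim about $\Sigma$
  by taking $\cC=\Sigma$. Finally, a lift of a tree consists of
  disjoint copies of it. Then $\Sigma=\spec(L)$ is finite, and has no
  holes.
\end{proof}

The relation to~\cite[Thm.~1]{ACF26} can be made explicit. The
intermediate set below uses the familiar normalization of a Laplacian
by twice its diagonal; e.g., see~\cite{PM19}.

\begin{corollary}
  \label{cor:povm}
  Suppose $Y_\ell=\gamma_\ell F$ with $\gamma_\ell>0$. Let
  $\Phi_k:=Z_kF$ and $\bar\gamma_k:=\sum_{\ell\in\cE_k}\gamma_\ell$.
  Then
  \begin{equation}
    \Omega\subset\Co\Big(\{0\}\cup\bigcup_{k\in[p]}
    2\bar\gamma_k\num(\Phi_k)\Big).
    \label{eq:hull}
  \end{equation}
  For $n=2$, the right-hand side lies in the cover
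  of~\cite[Thm.~1]{ACF26}, for every choice of POVMs.
\end{corollary}

\begin{proof}
  The Laplacian $\cL:=B(\bigoplus_\ell\gamma_\ell)B^*$ satisfies
  $0\preceq\cL\preceq\bigoplus_k2\bar\gamma_k$. A non-zero eigenvalue
  of $L=(\bigoplus_k\Phi_k)(\cL\otimes I_n)$ is an eigenvalue of
  $(\cL^{1/2}\otimes I_n)(\bigoplus_k\Phi_k)(\cL^{1/2}\otimes I_n)$.
  So it equals $\sum_ky_k^*\Phi_ky_k$, where
  $y=(\cL^{1/2}\otimes I_n)x$ for a unit vector $x$. Since
  $\sum_k\|y_k\|^2/(2\bar\gamma_k)\leq1$, it lies in the compact
  convex set in~\eqref{eq:hull}. This set is the same for all lifts,
  so it contains $\Sigma$. It contains $\Omega$ by the proof of
  Theorem~\ref{thm:cover}.

  The cover in~\cite{ACF26} is the convex hull of $0$ and the points
  $\max\{|\cE_k|,2\}^2(\max_{\ell\in\cE_k}\gamma_\ell)\varphi_{k,m}$,
  where $\num(\Phi_k)\subset\Co(\{\varphi_{k,m}:m\in[4]\})$
  by~\cite[Lem.~1]{ACF26}. The factor multiplying $\varphi_{k,m}$ is
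  at least $2\bar\gamma_k$.
\end{proof}

\subsection{Decentralized stability conditions}

\begin{theorem}
  \label{thm:stab}
  Under Assumption~\ref{ass:dyn}, let $T(s)$ be as in~\eqref{eq:T}.
  \begin{enumerate}
  \item $T(s)$ is certified for all $s\in\Cp$ if and only if all
    lifts, including the network itself, are stable and
    $\sup_P\|(T^P)^{-1}\|_\infty<\infty$. This supremum over
    permutation twists then equals
    $\max_{\omega\in\R\cup\{\infty\}}1/\sigma(T(j\omega))$.
  \item Suppose $T(\infty)$ is certified, as it is when the products
    $Z_kY_\ell$, $\ell\in\cE_k$, are strictly proper. Let
    $\alpha\geq0$ be such that the blocks of $T$ are analytic on
    $\cD_\alpha:=\{s:\Re(s)>-\alpha\}$. Then $T(s)$ is certified for
    all $s\in\cD_\alpha$ if and only if no lift has a closed-loop pole
    in $\cD_\alpha$. In particular, $T(s)$ is certified on $\Cp$ if
    and only if, for some $\alpha>0$, no lift has a closed-loop pole
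    in $\cD_\alpha$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  1) If $T(s)$ is certified on the compact set $\Cp$, then the
  continuous function $\sigma(T(s))$ has a positive lower bound $c$
  there. So each $(T^P)^{-1}$ is rational and bounded by $1/c$ on
  $\Cp$. Conversely, a common bound $1/c$ gives
  $\sigma_{\min}(T^P(s))\geq c$ on $\Cp$ for all $P$. Then
  $\sigma(T(s))\geq c$ by Lemma~\ref{lem:lmi}. The formula follows
  from the same lemma, since $\|\cdot\|_\infty$ is attained on
  $j\R\cup\{\infty\}$.

  2) In the strictly proper case, $T(\infty)=\bigoplus_kD_k(\infty)$
  is invertible and has zero edge blocks, so it is certified.
  Certification at $s$ excludes a closed-loop pole of any lift at $s$,
  by Lemma~\ref{lem:lmi}. For the converse, $T(s)$ is certified for
  large $|s|$ by continuity, so Lemma~\ref{lem:transfer} applies on
  $\cD_\alpha$. Finally, the points at which $T$ is analytic and
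  certified form an open subset of the Riemann sphere. If this subset
  contains $\Cp$, then it contains $\cD_\alpha$ for some $\alpha>0$.
  In the other direction, $\alpha>0$ can be decreased until the blocks
  are analytic on $\cD_\alpha$.
\end{proof}

Suppose $T(\infty)$ is certified. By Remark~\ref{rem:lift}, if any
sound decentralized test proves stability, then the LMIs are feasible
on the open right half-plane. If it proves a positive decay rate, then
they are feasible on $\Cp$. For stable elements, there is also a
sufficient condition that involves only frequency responses.

\begin{corollary}
  \label{cor:nyquist}
  Suppose Assumption~\ref{ass:dyn} holds, and $Z_kY_\ell\in\RH$ for
  all $k$ and $\ell\in\cE_k$. Let $\Omega_\omega$ be the cover of
  Theorem~\ref{thm:cover} for $L(j\omega)$. If $\Omega_\omega$ misses
  the ray $(-\infty,-1]$ for every $\omega\in\R\cup\{\infty\}$, then
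  the equivalent properties in Theorem~\ref{thm:stab}(1) hold.
\end{corollary}

\begin{proof}
  The hypothesis gives $\sigma(I+\tau L(j\omega))>0$ for all $\omega$
  and all $\tau\in[0,1]$. So, for each $P$, the winding number of
  $\omega\mapsto\det(I+\tau L^P(j\omega))$ does not depend on $\tau$,
  and is zero. As $L^P\in\RH$, the argument principle shows that the
  lift is stable. The common bound follows by compactness of
  $\R\cup\{\infty\}$.
\end{proof}

The hypothesis of~\cite[Thm.~2]{ACF26} places the POVM cover in a
half-plane that contains $0$ but not $-1$. By
Corollary~\ref{cor:povm}, it implies the hypothesis of
Corollary~\ref{cor:nyquist}.

\section{Choosing the multipliers}
\label{sec:choose}

The multipliers can be found without assembling the network. The
iteration below is steepest descent, in a maximum norm, on an
exponential potential. This device is borrowed from network flow
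algorithms~\cite{Sherman13}.

Let the columns of $O_k$ be a basis of $\ker R_k$, normalized so that
$O_k^*\big(\sum_{\ell\in\cE_k}E_{k,\ell}^*E_{k,\ell}\big)O_k=I$. Fix a
step size $\eta>0$, and start from $\Pi=0$. In each round, every node
computes
\begin{equation}
  X_k:=O_k\exp\big(-O_k^*A_k(\Pi)O_k\big)O_k^*.
  \label{eq:X}
\end{equation}
The two ends of each edge then form
\begin{equation}
  G_\ell:=E_{\ell^+,\ell}X_{\ell^+}E_{\ell^+,\ell}^*
  -E_{\ell^-,\ell}X_{\ell^-}E_{\ell^-,\ell}^*,
  \label{eq:G}
\end{equation}
and replace $\Pi_\ell$ by $\Pi_\ell+\eta\sgn(G_\ell)$. After $r$
rounds, node $k$ \emph{accepts} if $O_k^*A_k(\Pi)O_k\succ0$. None of
this depends on the choice of $O_k$. By induction on $r$, acceptance
is determined by $\eta$ and the view of radius $r$. So this is a plain
test.

\begin{theorem}
  \label{thm:local}
  If every node accepts, then $T$ is certified. Conversely, let $T$ be
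  certified, and put
  \[
    \kappa:=2+3\Delta\,\frac{\max_k\|R_k\|^2}{\sigma(T)^2}.
  \]
  If $\eta\leq1/(2\kappa)$ and $r\geq\eta^{-2}\log(4nq)$, then every
  node accepts after $r$ rounds.
\end{theorem}

The proof is in Appendix~\ref{app:local}. For fixed $n$ and $\kappa$,
the required radius is logarithmic in the size of the network. The
next section shows that this growth is unavoidable for plain tests.

\section{Example: a meshed network of 2D one-ports}
\label{sec:example}

Take the ball of radius $h\geq2$ about a vertex of the $3$-regular
tree. Replace each vertex by two nodes, and each edge by the four
edges between the corresponding pairs. The \emph{level} of a node is
the distance of its vertex from the centre. Edges are oriented from
even to odd levels. There are $p<6\cdot2^h$ nodes, and those below
level $h$ have degree six. Let
\[
  J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
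  Z_\pm(s):=\Big((3I_2\pm J)\big((s+\tfrac16)I_2\pm J\big)\Big)^{-1},
  \qquad Y_\ell:=\tfrac{\gamma}{6}I_2.
\]
Nodes at level $h$ are stiff, with $Z_k=0$. The others carry $Z_+$ at
even levels and $Z_-$ at odd levels. The resulting network $\cN_h$
satisfies the assumptions of~\cite{ACF26}.

\begin{proposition}
  \label{prop:example}
  For all $h\geq2$ and $\gamma>0$, the matrix $T(s)$ of $\cN_h$ is
  certified on $\Cp$. For fixed $\gamma$, the iteration of
  Section~\ref{sec:choose} establishes this in $O(\log p)$ rounds,
  uniformly in $s$. For $\gamma\geq11$, every plain test that is sound
  for stability and passed by $\cN_h$ has radius at least
  $h-1>\log_2p-4$.
\end{proposition}

\begin{proof}
  Since $T(\infty)=I$, consider finite $s$ with $\Re(s)\geq0$. Both
  $Z_+^{-1}$ and $Z_-^{-1}$ are normal, with eigenvalues
  $y_\pm:=(3\pm j)(s+\frac16\pm j)$. These numbers and their
  reciprocals lie in the sector
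  $|\arg\zeta|\leq\frac\pi2+\arctan\frac13$, which is at distance
  $3/\sqrt{10}$ from $-1$. Hence $(I+\gamma Z_\pm)^{-1}$ and
  $(I+\gamma Z_\pm)^{-1}\gamma Z_\pm$ have norm at most $\sqrt{10}/3$.

  For a twist $U$, the principal block of $T^U$ on the non-stiff nodes
  is
  \[
    I+\gamma Z(I-H)=(I+\gamma Z)
    \big(I-(I+\gamma Z)^{-1}\gamma ZH\big).
  \]
  Here $Z$ is a direct sum of copies of $Z_\pm$, and $6H$ is the
  twisted adjacency matrix of these nodes. The adjacency matrix of a
  tree with degrees at most three has norm at most $2\sqrt2$. Doubling
  the vertices doubles the norm, and twisting cannot increase it, by
  the triangle inequality. So $\|H\|\leq\sqrt8/3$, and the inverse of
  the block has norm at most
  $\frac{\sqrt{10}}3\big(1-\sqrt{80/81}\big)^{-1}$. The rows of $T^U$
  at stiff nodes are rows of the identity. The remaining off-diagonal
  block has norm at most $\gamma\max_\pm\|Z_\pm\|_\infty$. Therefore
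  $\sigma(T(s))$ has a positive lower bound, and $\kappa$ an upper
  bound, that depend only on $\gamma$. Since $q\leq3p$, the first two
  claims follow from Lemma~\ref{lem:lmi} and Theorem~\ref{thm:local}.

  Now take the complete bipartite graph $K_{6,6}$, with $Z_+$ on one
  side, $Z_-$ on the other, and the same admittances. Orient the edges
  from $Z_+$ to $Z_-$. Consider efforts that are constant on each
  side, and multiples of one eigenvector of $J$. These show that the
  roots with positive real part of
  \[
    y_+y_-+\gamma(y_++y_-)
    =10\big((s+\tfrac16)^2+1\big)+\gamma(6s-1)
  \]
  are closed-loop poles. At $s=0$, this polynomial equals
  $\frac{185}{18}-\gamma$. So it has a positive root when
  $\gamma\geq11$, and the network is unstable. For $r\leq h-2$, its
  two views of radius $r$ occur at levels $0$ and $1$ of $\cN_h$. A
  plain test of radius $r$ passed by $\cN_h$ is thus passed by an
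  unstable network.
\end{proof}

In particular, the test of~\cite{ACF26} fails on $\cN_h$ for every
$\gamma\geq11$. So does any refinement of it by shared scalings or
multipliers. Corollary~\ref{cor:nyquist} applies for every $\gamma$,
since replacing $L$ by $\tau L$ only rescales $\gamma$.

\section{Conclusion}
\label{sec:conclusion}
One LMI per node determines the smallest decentralized spectral cover
of a network of one-ports, up to the filling of holes. The associated
stability test allows heterogeneous stable coupling and unstable star
impedances, in any dimension. Two questions are not settled here: (i)
whether $\Omega=\Sigma$ also when $\Sigma$ has holes; and (ii) how
much smaller the cover can be when nodes are able to recognize short
cycles.

\appendices

\section{Proof of Lemma~\ref{lem:lmi}}
\label{app:lmi}

Identify $e\in\C^{np}\otimes\C^d$ with matrices
$e_k\in\C^{n\times d}$, $k\in[p]$. For a twist $U$, let $x_k(e,U)$ be
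the matrix with block rows $e_k$ and
$e_{k(\ell)}(U_\ell^{B_{k,\ell}})^\top$, $\ell\in\cE_k$. Then
\begin{equation}
  (T^Ue)_k=R_kx_k(e,U),\qquad
  E_{\ell^+,\ell}\,x_{\ell^+}(e,U)
  =E_{\ell^-,\ell}\,x_{\ell^-}(e,U)\,U_\ell^\top.
  \label{eq:match}
\end{equation}
Two auxiliary results are needed, here and in later appendices.

\begin{lemma}
  \label{lem:glue}
  Let $X_k=V_kV_k^*$, where $V_k$ has $n(1+|\cE_k|)$ rows and
  $d:=n(1+\Delta)$ columns. Put $e_k:=E_{k,0}V_k$, and define $G_\ell$
  by~\eqref{eq:G}. Then some twist $U$ of dimension $d$ satisfies
  \[
    \sum_{k\in[p]}\|V_k-x_k(e,U)\|_F^2
    \leq\sum_{\ell\in[q]}\|G_\ell\|_1.
  \]
\end{lemma}

\begin{proof}
  Fix $\ell$, and let $M_\pm:=E_{\ell^\pm,\ell}V_{\ell^\pm}$. As
  $d\geq2n$, there are polar decompositions
  $M_\pm=(M_\pm M_\pm^*)^{1/2}C_\pm$ with $C_\pm C_\pm^*=I_{2n}$.
  Choose a unitary $U_\ell$ with $C_-U_\ell^\top=C_+$. The
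  Powers--St\o rmer inequality~\cite{PS70} states that
  $\|X^{1/2}-Y^{1/2}\|_F^2\leq\|X-Y\|_1$ for $X,Y\succeq0$. It gives
  $\|M_+-M_-U_\ell^\top\|_F^2\leq\|G_\ell\|_1$. The left-hand side is
  the sum, over the two ends $k$ of $\ell$, of the squared norm of
  block $\ell$ of $V_k-x_k(e,U)$. Block $0$ of this difference is
  zero. Summing over $\ell$ gives the result.
\end{proof}

The second is a form of the approximation property in~\cite{LS04},
with bounds on individual rows.

\begin{lemma}
  \label{lem:discrete}
  Given a twist $U$ of dimension $d$ and $\eta>0$, there are a
  permutation twist $P$, of some dimension $b$, and
  $W\in\C^{b\times d}$ with $W^*W=I_d$, such that the following holds.
  The rows of $W$ have norm at most $2\sqrt{d/b}$, and the rows of
  \[
    \Theta_\ell:=P_\ell W-WU_\ell,\qquad
    \Theta_\ell':=P_\ell^*W-WU_\ell^*
  \]
  have norm at most $\eta/\sqrt b$.
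\end{lemma}

\begin{proof}
  Let $\nu$ be the uniform probability measure on row vectors
  $c\in\C^{1\times d}$ of norm $\sqrt d$, so that
  $\int c^*c\,\mathrm{d}\nu=I_d$. Partition this sphere into finitely
  many Borel sets $C_i$ of diameter at most $\xi$, and pick
  $c_i\in C_i$. The numbers $\nu_i:=\nu(C_i)$ and
  $\nu_\ell(i,i'):=\nu\{c\in C_i:cU_\ell\in C_{i'}\}$ satisfy
  \[
    \sum_{i'}\nu_\ell(i,i')=\sum_{i'}\nu_\ell(i',i)=\nu_i,\qquad
    \sum_i\nu_i=1.
  \]
  These equations have integer coefficients. So there are non-negative
  rational solutions, arbitrarily close to this one, with the same
  zero entries. Replace the numbers by such a solution, with common
  denominator $b$.

  Let $V\in\C^{b\times d}$ have $b\nu_i$ rows equal to $c_i$. Choose
  $\pi_\ell$ to send $b\nu_\ell(i,i')$ rows of type $i$ to rows of
  type $i'$. Whenever $\nu_\ell(i,i')>0$, it holds that
  $\|c_{i'}-c_iU_\ell\|\leq2\xi$. So the rows of $P_\ell V-VU_\ell$
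  have norm at most $2\xi$. As $\xi$ and the total rational error tend
  to zero, $V^*V/b\to I_d$. With $W:=V(V^*V)^{-1/2}$, the rows of
  $\sqrt b\,W-V$ therefore tend to zero uniformly. This gives the
  bounds for $W$ and $\Theta_\ell$. The last bound follows from
  $\Theta_\ell'=-P_\ell^*\Theta_\ell U_\ell^*$.
\end{proof}

To prove Lemma~\ref{lem:lmi}, suppose first that~\eqref{eq:lmi} holds.
It then holds with $\mu+\delta$ in place of $\mu$, for some
$\delta>0$. For any $U$ and $e$, write $x_k:=x_k(e,U)$.
By~\eqref{eq:match}, the two terms containing $\Pi_\ell$ in
$\sum_k\tr(x_k^*A_k(\Pi)x_k)$ cancel. Hence
$\|T^Ue\|^2\geq(\mu+\delta)\|e\|^2$, and $\mu<\sigma(T)^2$.

Suppose instead that~\eqref{eq:lmi} is infeasible. Then an affine
subspace of tuples of Hermitian matrices misses the open cone of
positive definite tuples. By separation, there are $X_k\succeq0$, not
all zero, such that for all $\Pi$,
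\[
  \sum_k\tr\big(X_k(R_k^*R_k-\mu E_{k,0}^*E_{k,0})\big)
  +\sum_\ell\tr(\Pi_\ell G_\ell)\leq0.
\]
This forces $G_\ell=0$ for all $\ell$. Lemma~\ref{lem:glue} yields $U$
and $e$ with $X_k=x_k(e,U)x_k(e,U)^*$. So $e\neq0$ and
$\|T^Ue\|^2\leq\mu\|e\|^2$, whereby $\mu\geq\sigma(T)^2$. Taking
$\mu=\sigma(T)^2$, which is infeasible by the first part, shows that
the infimum is attained.

Finally, take $P$ and $W$ from Lemma~\ref{lem:discrete} for a
minimizing $U$. Then $\|\Theta_\ell\|,\|\Theta_\ell'\|\leq\eta$, and
\[
  T^P(I\otimes W)-(I\otimes W)T^U
  =\sum_\ell\big(T_\ell^+\otimes\Theta_\ell
  +T_\ell^-\otimes\Theta_\ell'\big).
\]
As $I\otimes W$ is an isometry,
$\sigma_{\min}(T^P)\leq\sigma(T)
+\eta\sum_\ell(\|T_\ell^+\|+\|T_\ell^-\|)$. Let $\eta\to0$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:trace}}
\label{app:trace}

Cyclic reduction of a word does not change its trace on twists. So
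assume that only cyclically reduced words occur in $a$. For a tuple
$K$ of square matrices, not necessarily unitary, put
\[
  \Lambda(K):=\sum_{1\leq|w|\leq m}a_w\tr K_w.
\]
Then $a(U)=a_\emptyset\dim U+\Lambda(U)$. Steps 1--4 bound differences
of $\Lambda$ by means of random monomial twists. Step 5 deduces the
bound at $U$. The counting in Step 2 adapts that for uniform
permutations~\cite{Nica94}, and Step 3 is the polynomial method
of~\cite{CGTV24}.

\subsection*{Step 1: A random monomial twist}
Let $S_\ell$, $\ell\in[q]$, be doubly stochastic $b\times b$ matrices
with positive rational entries, of common denominator $h$. For each
$(\ell,i,i')$, let $\nu_{\ell,i,i'}$ be a probability measure on the
unit circle, and define
\begin{equation}
  K_\ell(i,i'):=S_\ell(i,i')\int\zeta\,
  \mathrm{d}\nu_{\ell,i,i'}(\zeta).
  \label{eq:K}
\end{equation}
Let $N\geq m$ be a multiple of $h$, and divide $[bN]$ into $b$ classes
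of size $N$. Independently for each $\ell$, choose $\pi_\ell$
uniformly among the permutations that send exactly $NS_\ell(i,i')$
points of class $i$ into class $i'$, for all $i,i'$. Give each arrow
$v\to\pi_\ell(v)$, from class $i$ to class $i'$, an independent phase
with law $\nu_{\ell,i,i'}$. This defines a monomial twist $P$ of
dimension $bN$.

There are $(N!)^{2b}/\prod_{i,i'}(NS_\ell(i,i'))!$ admissible
permutations. Those that extend a given partial injection are counted
in the same way. Suppose the injection has $c(i,i')$ arrows from class
$i$ to class $i'$, with row sums $c(i,\cdot)$ and column sums
$c(\cdot,i')$. Then $\pi_\ell$ extends it with probability
\begin{equation}
  \frac{\prod_{i,i'}\big(NS_\ell(i,i')\big)_{c(i,i')}}
  {\prod_i(N)_{c(i,\cdot)}\prod_{i'}(N)_{c(\cdot,i')}},
  \qquad (y)_c:=y(y-1)\cdots(y-c+1).
  \label{eq:prob}
\end{equation}

\subsection*{Step 2: Expected traces}
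Let $w$ be cyclically reduced, with $1\leq|w|\leq m$. Expand
$\tr P_w$ as a sum over sequences $v_0,v_1,\dots,v_{|w|}=v_0$. If the
$t$-th letter is $u_\ell$, then a non-zero term needs the $\ell$-arrow
$v_{t-1}\to v_t$, and contains its phase. If it is $u_\ell^{-1}$, then
the term needs the $\ell$-arrow $v_t\to v_{t-1}$, and contains the
conjugate phase.

Group the sequences by \emph{pattern}, meaning which points coincide
and which classes they lie in. Patterns whose $\ell$-arrows do not
form a partial injection, for some $\ell$, contribute zero. Consider
any other pattern, with $\mathsf{a}$ distinct arrows and $\mathsf{v}$
distinct points, of which $\mathsf{v}_i$ are in class $i$. Its
contribution to $\mathbb{E}\tr P_w$ is the product of
$\prod_i(N)_{\mathsf{v}_i}$, the probabilities~\eqref{eq:prob}, and an
expected phase that does not depend on $N$. With $x=1/N$, this has the
form
\begin{equation}
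  x^{\mathsf{a}-\mathsf{v}}\,\psi_1(x)/\psi_2(x).
  \label{eq:pattern}
\end{equation}
Here $\psi_1$ is a polynomial of degree at most
$\mathsf{a}+\mathsf{v}$, and $\psi_2$ divides
\[
  g(x):=\prod_{t=1}^{m-1}(1-tx)^{2qb}.
\]

The arrows of the pattern form a connected multigraph. Since $w$ is
cyclically reduced, the closed walk on it never reverses along the
arrow just used, even at $v_0$. So every point has degree at least
two, with loops counted twice. Hence $\mathsf{a}\geq\mathsf{v}$.
Equality holds only if the multigraph is a cycle, which the walk then
traverses a whole number of times in one direction. Only these
patterns contribute at $x=0$.

The cycle is traversed once exactly when $v_0,\dots,v_{|w|-1}$ are
distinct. In that case, the arrows form partial injections for every
assignment of classes. At $x=0$, an $\ell$-arrow from class $i$ to
class $i'$ contributes $K_\ell(i,i')$, or its conjugate if traversed
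backwards. Summing over the classes gives $\tr K_w$. If the cycle is
traversed $t\geq2$ times, then its contribution depends only on $S$
and the moments of order $\pm t$ of the phase laws.

It follows that $\mathbb{E}\,a(P)/(bN)=f(1/N)$ for a rational function
$f$, with
\begin{equation}
  f(0)=a_\emptyset,\qquad bf'(0)=\Lambda(K)+\Xi.
  \label{eq:first}
\end{equation}
The number $\Xi$ depends only on $a$, $S$, and the phase moments of
orders $\pm2,\pm3,\dots$. By~\eqref{eq:pattern} and $\mathsf{a}\leq m$,
the product $\psi:=fg$ is a polynomial of degree at most
$M:=(2qb+3)m$.

\subsection*{Step 3: Markov's inequality}
By the hypothesis on $a$, $|f(1/N)|\leq1$ for all admissible $N$. So
$|a_\emptyset|\leq1$. Since $0<g(1/N)\leq1$, also $|\psi(1/N)|\leq1$.

Let $x_0:=1/(2hM^2)$, and let $\beta$ be the maximum of $|\psi|$ on
$[0,x_0]$. Markov's inequality~\cite{BE95} states that
$|\psi'|\leq2M^2\beta/x_0$ on this interval. Every point of the
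interval is within $x_0/(4M^2)$ of a point $1/(ht)$ with integer
$t\geq2M^2$. Hence $\beta\leq1+\beta/2$, so $\beta\leq2$ and
$|\psi'(0)|\leq8hM^4$. Further, $g(0)=1$ and
$|g'(0)|\leq qbm^2\leq M^2$. Since $f'(0)=\psi'(0)-f(0)g'(0)$,
equation~\eqref{eq:first} gives
\begin{equation}
  |\Lambda(K)+\Xi|\leq9bhM^4.
  \label{eq:markov}
\end{equation}

\subsection*{Step 4: Cancelling the repeated cycles}
Let $K$ and $K'$ be any tuples of $b\times b$ matrices. It is claimed
that
\begin{equation}
  (\forall\ell)~|K_\ell|+2|K_\ell'-K_\ell|\leq S_\ell
  \quad\Longrightarrow\quad
  |\Lambda(K')-\Lambda(K)|\leq18bhM^4,
  \label{eq:diff}
\end{equation}
where the first inequality is entry-wise. For a fixed entry, write
$K_\ell=cS_\ell$ and $K_\ell'-K_\ell=c'S_\ell$, so that
$|c|+2|c'|\leq1$. Let $\upsilon$ be the uniform probability measure on
the circle, and define
\[
  \nu:=|c|\,\delta_{c/|c|}+(1-|c|)\,\upsilon,\qquad
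  \mathrm{d}\nu'(\zeta):=\mathrm{d}\nu(\zeta)
  +2\Re(c'\bar\zeta)\,\mathrm{d}\upsilon(\zeta).
\]
The point mass is omitted if $c=0$. Both are probability measures.
Their first moments are $c$ and $c+c'$, and their moments of orders
$\pm2,\pm3,\dots$ agree. So the two families of phase laws produce $K$
and $K'$ in~\eqref{eq:K}, with the same $\Xi$. Two applications
of~\eqref{eq:markov} prove~\eqref{eq:diff}.

\subsection*{Step 5: Planting the twist}
Let $d:=\dim U$. Choose $\rho\in(0,1)$ with
$\operatorname{arcosh}(2/\rho-1)\leq\epsilon/2$, and then $\eta>0$
with $\rho(1+8d\eta)<1$. From here on, let $P$, $b$ and $W$ be as in
Lemma~\ref{lem:discrete}. For real $t,t'$, put
\[
  Q_\ell:=(I-WW^*)P_\ell(I-WW^*),\qquad
  K_\ell^{t,t'}:=tQ_\ell+t'WU_\ell W^*.
\]
The two summands are supported on orthogonal subspaces that do not
depend on $\ell$. Therefore
\begin{equation}
  \Lambda(K^{t,t'})=\Lambda(tQ)+\Lambda(t'U).
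  \label{eq:split}
\end{equation}
Expanding $Q_\ell$ gives
\[
  K_\ell^{1,1}-P_\ell
  =-\Theta_\ell W^*-W(\Theta_\ell')^*+W(W^*\Theta_\ell)W^*.
\]
By the row bounds and $\|W^*\Theta_\ell\|\leq\eta$, each entry on the
right has modulus at most $(4\sqrt d+4d)\eta/b\leq8d\eta/b$. So all
row and column sums of $\rho|K_\ell^{1,1}|$ are less than one.

Take a rational matrix, strictly larger than $\rho|K_\ell^{1,1}|$ in
every entry, whose row and column sums are still less than one. Let
$r_i$ and $r'_{i'}$ be the amounts by which they fall short of one,
and add $r_ir'_{i'}/\sum_{i''}r_{i''}$ to entry $(i,i')$. The result
is a rational doubly stochastic matrix $S_\ell>\rho|K_\ell^{1,1}|$.
Choose $\delta>0$ such that
\[
  \rho|K_\ell^{1,1}|+2\delta|WU_\ell W^*|\leq S_\ell,
  \qquad\ell\in[q].
\]
The numbers $b$, $h$ and $\delta$ depend only on $U$ and $\epsilon$.

Let $t,t'\in[0,\rho]$ with $|t-t'|\leq\delta$. Apply~\eqref{eq:diff}
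to $K^{t,t}$ and $K^{t,t'}$. By~\eqref{eq:split},
$|\Lambda(t'U)-\Lambda(tU)|\leq18bhM^4$. Since $\Lambda(0)=0$, summing
increments gives
\[
  |\Lambda(tU)|\leq18\lceil1/\delta\rceil bhM^4,\qquad t\in[0,\rho].
\]
Now $t\mapsto\Lambda(tU)$ is a polynomial of degree at most $m$. By
Chebyshev's extremal inequality~\cite{BE95}, its modulus at $t=1$ is
at most $\cosh(m\operatorname{arcosh}(2/\rho-1))\leq\exp(\epsilon m/2)$
times its maximum modulus on $[0,\rho]$. (This inequality and Markov's
extend to complex coefficients by taking real parts of unimodular
multiples.) Hence
\[
  |a(U)|\leq d+18\lceil1/\delta\rceil bh(2qb+3)^4m^4\exp(\epsilon m/2)
  \leq C\exp(\epsilon m),
\]
with $C$ independent of $a$ and $m$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

The certified points form an open subset of $\cD$. It suffices to show
that if a closed disc in $\cD$ has a certified centre, then its
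interior is certified. Indeed, this makes the subset closed in $\cD$
as well. After an affine change of variable, take the disc to be
$|z|\leq1$. Scale $T$ so that $\|T^U(z)\|\leq1$ on this disc for all
$U$, and put $\sigma_0:=\sigma(T(0))\in(0,1]$. For each twist $U$,
define $c_m(U)$ by the expansion near zero
\begin{equation}
  \frac{\det T^U(z)}{\det T^U(0)}
  =\exp\Big(\sum_{m\geq1}c_m(U)z^m\Big).
  \label{eq:logdet}
\end{equation}
Absence of zeros is converted into bounds on these coefficients, as in
Barvinok's method for partition functions~\cite{Barvinok16}.

\subsection*{Step 1: Monomial twists}
Let $P$ be monomial, with entries $\zeta^{t_\ell(v)}$ in the positions
$(v,\pi_\ell(v))$, where $\zeta$ is a primitive $N$-th root of unity.
Consider the permutations $(v,i)\mapsto(\pi_\ell(v),i+t_\ell(v))$ of
$[\dim P]\times\mathbb{Z}_N$. The vectors with entries $y_v\zeta^i$
form a reducing subspace for their matrices, on which these act as
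$P_\ell$. So $T^P(z)$ is invertible on $\cD$ by hypothesis.

Every monomial twist is a limit of such twists, and has
$\det T^P(0)\neq0$. By Hurwitz's theorem, $\det T^P$ has no zeros in
the open unit disc, for every monomial $P$. The series
in~\eqref{eq:logdet} therefore converges there. Its real part is at
most $A:=np\log(1/\sigma_0)\dim P$. Carath\'eodory's inequality states
that a power series on the unit disc, with zero constant term and real
part at most $A$, has coefficients of modulus at most $2A$. Thus
\begin{equation}
  |c_m(P)|\leq2np\log(1/\sigma_0)\dim P.
  \label{eq:cara}
\end{equation}

\subsection*{Step 2: Approximation by trace polynomials of linear degree}
For any twist $U$, let $H:=I-T^U(0)^*T^U(0)$, so that
$\|H\|\leq1-\sigma_0^2$. For complex $y$ with
$|y|\leq y_0:=1+\sigma_0^2$, define
\[
  \Gamma(y):=(I-yH)^{-1}T^U(0)^*.
\]
Then $\|\Gamma(y)\|\leq\sigma_0^{-4}$ and $\Gamma(1)=T^U(0)^{-1}$.
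Choose $\rho\in(0,1)$, independent of $U$, such that
$\|T^U(z)-T^U(0)\|\leq\sigma_0^4/2$ for $|z|\leq\rho$. With the
logarithm defined by its power series, the function
\[
  \tr\log\Big(I+\Gamma(y)\big(T^U(z)-T^U(0)\big)\Big)
  =:\sum_{m\geq1}\sum_{i\geq0}c_{m,i}(U)z^my^i
\]
is analytic for $|z|\leq\rho$ and $|y|\leq y_0$. Its modulus there is
at most $np\log(2)\dim U$. Cauchy's estimates give
\[
  |c_{m,i}(U)|\leq np\,\rho^{-m}y_0^{-i}\dim U.
\]
Setting $y=1$ shows that $c_m=\sum_ic_{m,i}$.

A term contributing to $c_{m,i}$ has $i$ factors $H$, at most $m$
factors $T^U(0)^*$, and at most $m$ Taylor coefficients of $T^U(z)$.
By~\eqref{eq:twist}, and since $\tr(X\otimes U_w)=\tr X\tr U_w$, it
follows that $c_{m,i}$ is a trace polynomial of degree at most
$2m+2i$. Fix a positive integer $i_0$ with $y_0^{i_0}\geq1/\rho$, and
let $a_m:=\sum_{i\leq i_0m}c_{m,i}$. This has degree at most
$2(1+i_0)m$. Summing the geometric tail gives, for every twist $U$,
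\begin{equation}
  |c_m(U)-a_m(U)|\leq np\,\sigma_0^{-2}\dim U.
  \label{eq:tail}
\end{equation}

\subsection*{Step 3: Arbitrary twists}
By~\eqref{eq:cara} and~\eqref{eq:tail}, $|a_m(P)|\leq C_0\dim P$ for
all monomial $P$, with $C_0$ independent of $m$ and $P$. Fix a twist
$U$. Apply Lemma~\ref{lem:trace} to $a_m/C_0$, and
use~\eqref{eq:tail} again. For every $\epsilon>0$, this gives
\[
  \limsup_{m\to\infty}|c_m(U)|^{1/m}\leq\exp\big(2(1+i_0)\epsilon\big).
\]
So the series in~\eqref{eq:logdet} converges for $|z|<1$. By the
identity theorem, \eqref{eq:logdet} holds there, and
$\det T^U(z)\neq0$. As $U$ is arbitrary, Lemma~\ref{lem:lmi} shows
that $T(z)$ is certified for $|z|<1$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

If node $k$ accepts, then $A_k(\Pi)$ is positive definite on
$\ker R_k$. A Schur complement with respect to
$\ker R_k\oplus(\ker R_k)^\perp$ shows that
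$R_k^*R_k+cA_k(\Pi)\succ0$ for all small $c>0$. So if every node
accepts, then $c\Pi$ certifies $T$ for small $c$.

For the converse, consider the potential
\[
  \Psi:=\sum_k\tr\exp\big(-O_k^*A_k(\Pi)O_k\big)
  =\sum_k\sum_{\ell\in\cE_k}\tr(E_{k,\ell}X_kE_{k,\ell}^*).
\]
The equality follows from~\eqref{eq:X} and the normalization of $O_k$.
Put $g:=\sum_\ell\|G_\ell\|_1$, and take $V_k$, $e$ and $U$ as in
Lemma~\ref{lem:glue}. Since $R_kO_k=0$, also $R_kV_k=0$. Hence,
by~\eqref{eq:match},
\[
  \sigma(T)^2\|e\|^2
  \leq\sum_k\big\|R_k\big(x_k(e,U)-V_k\big)\big\|_F^2
  \leq g\max_k\|R_k\|^2.
\]
Write $V_{k,\ell}$ for block $\ell$ of $V_k$. Block $\ell$ of
$x_k(e,U)$ has Frobenius norm $\|e_{k(\ell)}\|_F$. So
Lemma~\ref{lem:glue} gives
$\sum_k\sum_{\ell\in\cE_k}\|V_{k,\ell}\|_F^2\leq2\Delta\|e\|^2+2g$.
Therefore
\begin{equation}
  \Psi=\sum_k\sum_{\ell\in\cE_k}
  \big(\|e_k\|_F^2+\|V_{k,\ell}\|_F^2\big)
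  \leq3\Delta\|e\|^2+2g\leq\kappa g.
  \label{eq:gradient}
\end{equation}

One round adds $\eta H_k$ to $O_k^*A_k(\Pi)O_k$, where
$H_k:=O_k^*A_k\big((\sgn G_\ell)_\ell\big)O_k$. The normalization of
$O_k$ gives $\|H_k\|\leq1$. As $\eta\leq1$, it follows that
$\exp(-\eta H_k)\preceq(1+\eta^2)I-\eta H_k$. The Golden--Thompson
inequality~\cite{Bhatia97} states that
$\tr\exp(X+Y)\leq\tr(\exp X\exp Y)$ for Hermitian $X$ and $Y$. So the
potential after the round is at most
\[
  (1+\eta^2)\Psi-\eta\sum_\ell\tr\big(G_\ell\sgn G_\ell\big)
  =(1+\eta^2)\Psi-\eta g\leq(1-\eta^2)\Psi,
\]
by~\eqref{eq:gradient} and $1/\kappa\geq2\eta$. Initially,
$\Psi\leq n(p+2q)\leq4nq$. After $r\geq\eta^{-2}\log(4nq)$ rounds,
$\Psi<1$. Every eigenvalue of every $O_k^*A_k(\Pi)O_k$ is then
positive.
\hfill$\square$

\end{document}
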